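\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SP}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HI}{\mathcal{H}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
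\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ov}{\overline}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Cost of Writing a Real-Valued Conjugate Form\\ as a Difference of Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric conjugate form of degree $2d$ in $n$ complex variables is real-valued exactly when it is a real linear combination of squared moduli of complex forms. In this paper we ask how large these squares have to be on the unit sphere, compared with the form itself. For Hermitian matrices the ratio is one. We show that in general the worst-case ratio is $2^d\binom{d+n/2-1}{d}^{1/2}$, up to a factor polynomial in $n$ and $d$. The eigenvalue decomposition of the flattened tensor gives the same expression with $n-1$ in place of $n/2$, so an optimal decomposition halves the effective dimension. For fixed $d$ the ratio has order $n^{(d-1)/2}$. For fixed $n$, even or odd, we prove that it is $2^d d^{(n-2)/4}$ up to powers of $\log d$, by means of an incidence estimate for points and complex hyperplanes. As an application, we obtain with the same precision the largest ratio between the standard and the generalized robustness of a bosonic state.
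\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the cancellation that occurs when a real-valued complex polynomial is written in terms of squares. Polynomials of this kind serve as objective functions in signal processing~\cite{ADJZ13}, as defining functions in several complex variables~\cite{D11}, and as expected values of observables in quantum physics. Jiang, Li and Zhang~\cite[Proposition~3.5]{JLZ16} characterized them as follows. A symmetric conjugate form, i.e., a polynomial $f(\bx)$ homogeneous of degree $d$ in each of $\bx\in\C^n$ and $\ov{\bx}$, is real-valued if and only if
\begin{equation}\label{eq:decomp}
f(\bx)=\sum_{k=1}^m\alpha_k|h_k(\bx)|^2
\end{equation}
with real numbers $\alpha_k$ and complex forms $h_k$ (no conjugate variables) of degree $d$. They also showed that the signs matter: Banach's theorem~\cite{B38} extends to the tensor of $f$ if all the $\alpha_k$ are nonnegative, and may fail otherwise.

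When $d=1$, the Jordan decomposition $A=A_+-A_-$ of a Hermitian matrix gives~\eqref{eq:decomp} at no cost, since $A_++A_-$ has the same norm as $A$. For larger $d$ the positive and negative parts of~\eqref{eq:decomp} may both be large while their difference is small. This suggests the question: {\em If $|f|\le1$ on the unit sphere, how small can $\sum_k|\alpha_k||h_k|^2$ be made there?} We write $\kappa(n,d)$ for the answer in the worst case. The usual way to produce~\eqref{eq:decomp} is to diagonalize the square matrix flattening of the tensor of $f$, and so a second question comes with the first: {\em Is the eigenvalue decomposition close to the best one, as it is for matrices?}

Representations of the type~\eqref{eq:decomp} are known in complex geometry as holomorphic decompositions~\cite{D11}. The work there is about the {\em numbers} of positive and negative squares; see D'Angelo and Lebl~\cite{DL11} and Halfpap and Lebl~\cite{HL12}. Fu et al.~\cite{FJL18} proved that every $h_k$ can be taken to be a power of a linear form and studied the resulting ranks. The existence of such splittings for general Hermitian kernels is surveyed by Gheondea~\cite{G13}, and Ahmadi and Hall~\cite{AH18} optimized over the splittings of a real polynomial into two convex ones. To our knowledge the {\em size} of the squares in~\eqref{eq:decomp} has not been considered. The closest quantitative results compare the Frobenius and spectral norms of symmetric tensors; see Kozhasov and Tonelli-Cueto~\cite{KT22}. Together with a classical growth estimate, they bound the cost of the eigenvalue decomposition by
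\begin{equation}\label{eq:old}
2^d\min\left\{\tbinom{d+n-1}{d}^{1/2},\ n^{(d-1)/2}\right\}.
\end{equation}

Our main result is that, up to a factor polynomial in $n$ and $d$, the constant $\kappa(n,d)$ equals
\begin{equation}\label{eq:B}
B(n,d):=2^d\binom{d+n/2-1}{d}^{1/2},
\end{equation}
whereas~\eqref{eq:old} is essentially sharp for the eigenvalue decomposition. The second question thus has a negative answer, by an exponential margin. For $n=2d$, for instance, the optimal cost is $4^{d+o(d)}$ and that of the eigenvalue decomposition is $(3\sqrt3)^{d+o(d)}$. We also find the polynomial factor at both ends of the range. For fixed $d$ the order of $\kappa(n,d)$ is $n^{(d-1)/2}$. For fixed $n$, which is the harder case,
$$
\kappa(n,d)=2^d\,d^{(n-2)/4}\,(\log d)^{O(1)}.
$$

The remaining sections run as follows. Section~\ref{sec:preparation} defines $\kappa(n,d)$ and collects the tools. Section~\ref{sec:uniform} proves the bounds valid for all $n$ and $d$ and compares them with the eigenvalue decomposition. Section~\ref{sec:fixed} determines the exponent in a fixed dimension. Section~\ref{sec:application} gives two applications, to positive forms and to quantum states, and Section~\ref{sec:conclusion} summarizes the results and the gaps that remain.

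\section{Preparation}\label{sec:preparation}

We assume $n\ge2$ and $d\ge1$. Vectors are boldface, inner products are conjugate linear in the first argument, and $X^{\HH}$ is the adjoint of $X$. The Schatten norms are written $\|X\|_p$, so that $\|X\|_1$ is the nuclear norm and $\|X\|_2$ is the Frobenius norm. The unit sphere of $\C^n$ is $\SP$, and integrals over it use the uniform probability measure. We put $(a)_d=a(a+1)\cdots(a+d-1)$ and $\binom{d+a-1}{d}=(a)_d/d!$ for real $a>0$. Outside Section~\ref{sec:fixed}, the letters $c$ and $C$ stand for positive absolute constants.

\subsection{Conjugate forms and their operators}

Let $\V$ be the space of complex symmetric tensors of order $d$ and dimension $n$, let $N=\dim\V=\binom{d+n-1}{d}$, and abbreviate $\bx^{\otimes d}\in\V$ to $\bx^d$. By Schur's lemma,
\begin{equation}\label{eq:schur}
N\int_{\SP}\bx^d(\bx^d)^{\HH}\dd\bx=I.
\end{equation}
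The {\em kernel} of an operator $X$ on $\V$ is $X(\by,\bz):=\ip{\by^d}{X\bz^d}$. Every polynomial that is homogeneous of degree $d$ in each of $\ov{\by}$ and $\bz$ is the kernel of a unique operator, and the diagonal $X(\bx,\bx)$ determines $X$. We set
$$
\rho(X):=\max_{\bx\in\SP}|X(\bx,\bx)|,\qquad \sigma(X):=\max_{\by,\bz\in\SP}|X(\by,\bz)|.
$$

The real-valued symmetric conjugate forms are the diagonals $f(\bx)=F(\bx,\bx)$ of the Hermitian operators $F$ on $\V$. In the terminology of~\cite{JLZ16}, $F$ is the square matrix flattening of a conjugate partial-symmetric tensor, $\rho(F)$ is the largest modulus of a C-eigenvalue of this tensor, and $\sigma(F)$ is its largest singular value. The form $f$ is a sum of squared moduli of complex forms (SOS for short) if and only if $F\succeq0$.

\subsection{The weight of a decomposition}

\begin{definition}\label{def:weight}
The weight of a decomposition~\eqref{eq:decomp} is $\max_{\bx\in\SP}\sum_k|\alpha_k||h_k(\bx)|^2$. For a Hermitian $F$, the infimum of the weights of all decompositions of $F(\bx,\bx)$ is denoted by $\gamma(F)$. The decomposition constant is
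$$
\kappa(n,d):=\max_{F=F^{\HH}\ne0}\frac{\gamma(F)}{\rho(F)}.
$$
\end{definition}

Clearly $\gamma$ is a norm and $\gamma\ge\rho$. The eigenvalue decomposition of $F$ has weight $\rho(|F|)$, where $|F|=(F^2)^{1/2}$. It can be wasteful already for quartic forms.

\begin{example}\label{ex:quartic}
Let $h(\bx)=x_1^2+\dots+x_{n-1}^2$ and $f(\bx)=2\re\big(\ov{x_n}^2h(\bx)\big)$. The decomposition
$$
f=\tfrac12|x_n^2+h|^2-\tfrac12|x_n^2-h|^2
$$
has weight $1$. The nonzero eigenvalues of $F$ are $\pm\sqrt{n-1}$, and $\be_n\otimes\be_n$ lies in the range of $F$. Hence the eigenvalue decomposition has weight $\sqrt{n-1}$.
\end{example}

For a probability measure $\mu$ on $\SP$ we define
$$
S_\mu:=\int\bx^d(\bx^d)^{\HH}\dd\mu(\bx),\qquad X_\mu:=S_\mu^{1/2}XS_\mu^{1/2}.
$$
The map $\Gamma:\V\to L^2(\mu)$ given by $(\Gamma\HI)(\by)=\ip{\by^d}{\HI}$ satisfies $\Gamma^{\HH}\Gamma=S_\mu$. Its polar decomposition identifies $X_\mu$ with $\Gamma X\Gamma^{\HH}$, the integral operator on $L^2(\mu)$ with kernel $X(\by,\bz)$. The next lemma is the Hermitian version of the familiar descriptions of the factorization norm $\gamma_2$ of a matrix; cf.~\cite{LSS08}.

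\begin{lemma}\label{lem:dual}
Let $F$ be Hermitian. Then\\
(i) $\gamma(F)=\inf\{\rho(G):-G\preceq F\preceq G\}=\max_\mu\|F_\mu\|_1$;\\
(ii) if $F=X+X^{\HH}$, then $\gamma(F)\le2\max_{\bx\in\SP}\|X\bx^d\|$.
\end{lemma}
\begin{proof}
(i) Call $G$ a majorant of $F$ if $-G\preceq F\preceq G$. Given~\eqref{eq:decomp}, the operator of $\sum_k|\alpha_k||h_k|^2$ is a majorant. Conversely, a majorant gives the decomposition $F=\frac12(G+F)-\frac12(G-F)$ of weight $\rho(G)$. This proves the first equality.

A majorant is positive semidefinite, so $\rho(G)=\max_\mu\tr(GS_\mu)$. The operators $S_\mu$ form a compact convex set, and the minimax theorem gives $\gamma(F)=\max_\mu\inf_G\tr(GS_\mu)$. The least trace of a majorant of a Hermitian operator $Y$ is $\|Y\|_1$, as one sees in an eigenbasis of $Y$. For $S\succeq0$, the map $G\mapsto S^{1/2}GS^{1/2}$ sends majorants of $F$ to majorants of $S^{1/2}FS^{1/2}$, bijectively if $S$ is invertible. Hence $\inf_G\tr(GS)\ge\|S^{1/2}FS^{1/2}\|_1$, with equality for invertible $S$. Equality in general follows from $\tr(GS)\le\tr(G(S+tI))$ by letting $t\downarrow0$.

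(ii) We may assume $t:=\max_{\bx\in\SP}\|X\bx^d\|>0$. Expanding $(tI\pm X)^{\HH}(tI\pm X)\succeq0$ shows that $G=tI+X^{\HH}X/t$ is a majorant of $F$, and $\rho(G)=2t$.
\end{proof}

\subsection{Two estimates off the diagonal}

The following two facts are known, and we include their short proofs. The first is a Bernstein--Walsh type inequality; cf.\ Siciak~\cite{S74}.

\begin{lemma}\label{lem:point}
If $\by,\bz\in\SP$ and $t=|\ip{\by}{\bz}|^2$, then
$$
|X(\by,\bz)|\le\big(1+\sqrt{1-t}\big)^d\rho(X)\le2^de^{-dt/4}\rho(X).
$$
In particular, $\sigma(X)\le2^d\rho(X)$.
\end{lemma}
\begin{proof}
By continuity we may assume $0<t<1$. After changing the phase of $\bz$, there are orthonormal $\bp,\bq$ with $\by=a\bp+b\bq$ and $\bz=b\bp+a\bq$, where $a>b>0$ and $2a^2=1+\sqrt{1-t}$. The function $g(w)=X(\ov{w}\bp+\bq,\bp+w\bq)$ is a polynomial in $w$ of degree at most $2d$. For $|w|=1$ its first argument is $\ov{w}(\bp+w\bq)$, so $|g(w)|\le2^d\rho(X)$. The maximum principle for $g(w)/w^{2d}$ on $|w|\ge1$ now gives
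$$
|X(\by,\bz)|=b^{2d}|g(a/b)|\le(2a^2)^d\rho(X).
$$
Finally, $1+\sqrt{1-t}\le2(1-t/4)\le2e^{-t/4}$.
\end{proof}

The second comes from the permutation count behind Chiribella's identity; see~\cite[Theorem~2.4]{MNR19}.

\begin{lemma}\label{lem:L2}
Every operator $X$ on $\V$ satisfies
$$
N^2\int_{\SP}\int_{\SP}|X(\by,\bz)|^2\dd\by\dd\bz=\|X\|_2^2\le\frac{(n)_{2d}}{d!^2}\int_{\SP}|X(\bx,\bx)|^2\dd\bx.
$$
\end{lemma}
\begin{proof}
The equality follows from~\eqref{eq:schur}. Extend $X$ by zero to $(\C^n)^{\otimes d}$, and let $P_\pi$ permute $2d$ tensor factors according to $\pi$. Formula~\eqref{eq:schur} in order $2d$ gives
$$
(n)_{2d}\int_{\SP}|X(\bx,\bx)|^2\dd\bx=\sum_\pi\tr\big((X\otimes X^{\HH})P_\pi\big).
$$
The operator $X$ is unchanged when multiplied on either side by a permutation of its $d$ factors. A summand therefore depends only on the number $k$ of factors that $\pi$ moves from the first half to the second. Taking $\pi$ to be a product of $k$ disjoint transpositions, we see that the summand is the squared Frobenius norm of the partial trace of $X$ over $d-k$ factors. All summands are thus nonnegative, and the $d!^2$ summands with $k=d$ equal $\|X\|_2^2$.
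\end{proof}

\subsection{Gaussian operators}

Our lower bounds use {\em Gaussian operators}, i.e., finite sums $X=\sum_k\xi_kX_k$ with fixed operators $X_k$ on $\V$ and independent standard complex Gaussian variables $\xi_k$. Part (i) below is the usual net argument; cf.~\cite{KT22}.

\begin{lemma}\label{lem:gauss}
Let $X$ be a Gaussian operator with $\ex|X(\bx,\bx)|^2\le s^2$ for all $\bx\in\SP$. Then\\
(i) $\ex\rho(X)\le Cs\sqrt{n\log2d}$;\\
(ii) for every $\mu$ such that $Y=X_\mu$ is not identically zero,
\begin{equation}\label{eq:gauss}
\kappa(n,d)\ge\frac{c}{s\sqrt{n\log2d}}\cdot\frac{\big(\ex\|Y\|_2^2\big)^{3/2}}{\big(\|\ex YY^{\HH}\|_2^2+\|\ex Y^{\HH}Y\|_2^2\big)^{1/2}}.
\end{equation}
\end{lemma}
\begin{proof}
(i) On a great circle of $\SP$, the function $X(\bx,\bx)$ is a trigonometric polynomial of degree at most $2d$. By Bernstein's inequality it is $2d\rho(X)$-Lipschitz for the geodesic distance. So $\rho(X)$ is at most twice the maximum of $|X(\bx,\bx)|$ over a $1/(4d)$-net, which can be chosen with at most $(Cd)^{2n}$ points. The expected maximum modulus of $K$ centered Gaussian variables of variance at most $s^2$ is at most $Cs\sqrt{\log2K}$.

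(ii) Write $X=F+\ii F'$ with $F,F'$ Hermitian. Then $\rho(F),\rho(F')\le\rho(X)$, and Lemma~\ref{lem:dual} gives $\|Y\|_1\le2\kappa(n,d)\rho(X)$. H\"older's inequality and Wick's formula give, respectively,
$$
\ex\|Y\|_2^2\le\big(\ex\|Y\|_1\big)^{2/3}\big(\ex\|Y\|_4^4\big)^{1/3},\qquad
\ex\|Y\|_4^4=\|\ex YY^{\HH}\|_2^2+\|\ex Y^{\HH}Y\|_2^2.
$$
These three relations and (i) yield~\eqref{eq:gauss}.
\end{proof}

\section{The decomposition constant for all orders and dimensions}\label{sec:uniform}

In this section we compare $\kappa(n,d)$ with the quantity $B(n,d)$ of~\eqref{eq:B}, and then with the cost of the eigenvalue decomposition.

\subsection{Optimal decompositions}

\begin{theorem}\label{thm:uniform}
For all $n\ge2$ and $d\ge1$,
$$
\frac{c\,B(2\lfloor n/2\rfloor,d)}{\sqrt{n\log2d}}\le\kappa(n,d)\le\sqrt{B(n,d)\,B(n+1,d)}.
$$
\end{theorem}

The two sides differ by a polynomial factor. Indeed, $(x+1)/x\le x/(x-1)$ for $x>1$, and hence
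$$
\left(\frac{B(n+1,d)}{B(n,d)}\right)^4=\prod_{i=0}^{d-1}\left(\frac{n+2i+1}{n+2i}\right)^2\le\prod_{i=0}^{d-1}\frac{n+2i+1}{n+2i-1}=1+\frac{2d}{n-1}.
$$
In particular, Stirling's formula gives the exact exponential rate.

\begin{corollary}\label{cor:rate}
If $d\to\infty$ and $n/(2d)\to a\in[0,\infty)$, then $\kappa(n,d)^{1/d}\to2\big((1+a)^{1+a}/a^a\big)^{1/2}$, where $0^0=1$.
\end{corollary}

The upper bound in Theorem~\ref{thm:uniform} rests on the observation that the optimal weight is at most the geometric mean of the largest singular value and the Frobenius norm of the tensor.

\begin{lemma}\label{lem:mean}
Every Hermitian $F$ satisfies $\gamma(F)^2\le\sigma(F)\|F\|_2$.
\end{lemma}
\begin{proof}
Fix $\mu$ and write $S=S_\mu$. As $\tr S=1$, we have $\|S^{1/4}\|_4=1$. By the H\"older and Cauchy--Schwarz inequalities,
$$
\|F_\mu\|_1^2\le\|S^{1/4}FS^{1/4}\|_2^2=\tr(FF_\mu)\le\|F\|_2\|F_\mu\|_2.
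$$
Moreover $\|F_\mu\|_2^2=\iint|F(\by,\bz)|^2\dd\mu(\by)\dd\mu(\bz)\le\sigma(F)^2$. Now apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\rho(F)=1$. Lemmas~\ref{lem:mean}, \ref{lem:point} and~\ref{lem:L2}, followed by the duplication formula $(n)_{2d}=4^d(\frac n2)_d(\frac{n+1}2)_d$, give
$$
\gamma(F)^4\le4^d\,\frac{(n)_{2d}}{d!^2}=16^d\,\frac{(\frac n2)_d}{d!}\cdot\frac{(\frac{n+1}2)_d}{d!}=B(n,d)^2B(n+1,d)^2.
$$

For the lower bound let $m=\lfloor n/2\rfloor$ and $M=\binom{d+m-1}{d}$. Choose two orthogonal $m$-dimensional subspaces of $\C^n$, and let $\bx'$ and $\bx''$ be the projections of $\bx$ onto them. Their symmetric powers $\V',\V''\subset\V$ are orthogonal and have dimension $M$. Let $X$ map $\V''$ to $\V'$ by an $M\times M$ matrix with independent standard complex Gaussian entries, and let it vanish on the orthogonal complement of $\V''$. Then
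$$
\ex|X(\bx,\bx)|^2=\|\bx'\|^{2d}\|\bx''\|^{2d}\le4^{-d},\quad\forall\,\bx\in\SP.
$$
Let $\mu$ be the average of the uniform measures on the unit spheres of the two subspaces. By~\eqref{eq:schur}, $2MS_\mu$ is the projection onto $\V'\oplus\V''$, so $X_\mu=X/(2M)$. We have $\ex\|X\|_2^2=M^2$ and $\|\ex XX^{\HH}\|_2^2=\|\ex X^{\HH}X\|_2^2=M^3$. The last fraction in~\eqref{eq:gauss} is therefore $\sqrt{M/8}$. Since $s=2^{-d}$ and $2^d\sqrt M=B(2m,d)$, the proof is complete.
\end{proof}

\subsection{The eigenvalue decomposition}

The behavior seen in Example~\ref{ex:quartic} persists in the worst case, where the dimension $n/2$ of Theorem~\ref{thm:uniform} is replaced by $n-1$.

\begin{proposition}\label{prop:eigen}
For all $n\ge2$ and $d\ge1$,
$$
\frac{c\,2^d}{\sqrt{n\log2d}}\binom{d+n-2}{d}^{1/2}\le\max_{F=F^{\HH}\ne0}\frac{\rho(|F|)}{\rho(F)}\le2^{d+1}\binom{d+n-2}{d}^{1/2}.
$$
\end{proposition}
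\begin{proof}
Put $M=\binom{d+n-2}{d}$, so that $(n-1)N=(d+n-1)M$. Let $\rho(F)=1$ and $\bx\in\SP$. For $\by$ uniform on $\SP$, the variable $t=|\ip{\by}{\bx}|^2$ has density $(n-1)(1-t)^{n-2}\le(n-1)e^{-(n-2)t}$. By~\eqref{eq:schur} and Lemma~\ref{lem:point},
$$
\ip{\bx^d}{|F|\bx^d}^2\le\|F\bx^d\|^2=N\int_{\SP}|F(\by,\bx)|^2\dd\by\le4^dM\,\frac{d+n-1}{d/2+n-2}\le4^{d+1}M.
$$

Conversely, let $\HI$ be a standard Gaussian vector in the $M$-dimensional space of symmetric tensors supported on the first $n-1$ coordinates. Put $X=\HI(\be_n^d)^{\HH}$ and $F=X+X^{\HH}$. Then $F^2\be_n^d=\|\HI\|^2\be_n^d$, and so $\ex\rho(|F|)\ge\ex\|\HI\|\ge c\sqrt M$. On the other hand, $\ex|X(\bx,\bx)|^2=|x_n|^{2d}(1-|x_n|^2)^d\le4^{-d}$ on $\SP$. Lemma~\ref{lem:gauss} gives $\ex\rho(F)\le C2^{-d}\sqrt{n\log2d}$, which proves the lower bound.
\end{proof}

In two boundary cases the eigenvalue decomposition does have the right order, and we obtain $\kappa(n,d)$ up to constants.

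\begin{corollary}\label{cor:boundary}
(i) $2^{d-1}\le\kappa(2,d)\le2^{d+1}$ for all $d$.\\
(ii) For each $d$ there is $c_d>0$ such that $c_d\,n^{(d-1)/2}\le\kappa(n,d)\le2^dn^{(d-1)/2}$ for all $n$.
\end{corollary}
\begin{proof}
(i) The upper bound is Proposition~\ref{prop:eigen}. The form $2\re(\ov{x_1}^dx_2^d)$, which for $d=2$ is the counterexample to Banach's theorem in~\cite[Section~5]{JLZ16}, has $\rho(F)=2^{1-d}$. It satisfies $\|F_\mu\|_1=1$ when $\mu$ is uniform on $\{\be_1,\be_2\}$.

(ii) The lower bound is contained in Theorem~\ref{thm:uniform}. Banach's theorem~\cite{B38} says that for $\HI\in\V$, the maximum of $|\ip{\by_1\otimes\dots\otimes\by_d}{\HI}|$ over unit vectors is attained with $\by_1=\dots=\by_d$. For $\HI=F\bx^d$ with $\bx\in\SP$, it shows that each of the $n^{d-1}$ fibers of $\HI$ along the last mode has norm at most $\sigma(F)$. Hence $\rho(|F|)\le\max_{\bx\in\SP}\|F\bx^d\|\le n^{(d-1)/2}\,2^d\rho(F)$.
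\end{proof}

\section{The exact exponent in a fixed dimension}\label{sec:fixed}

For fixed $n$, the upper bound of Theorem~\ref{thm:uniform} has order $2^dd^{(n-2)/4+1/8}$. Apart from the logarithm, the lower bound has order $2^dd^{(n-2)/4}$ for even $n$ and $2^dd^{(n-3)/4}$ for odd $n$. We now close both gaps in the exponent. In this section $n\ge3$ is fixed, the constants $c,C$ may depend on $n$, and $a\lesssim b$ means $a\le Cb$.

\begin{theorem}\label{thm:fixed}
For each $n\ge3$ and all $d\ge3$,
$$
2^dd^{(n-2)/4}(\log d)^{-1/2}\lesssim\kappa(n,d)\lesssim2^dd^{(n-2)/4}(\log d)^{C}.
$$
\end{theorem}

Since $1\le\kappa(n,d)<\infty$, we may assume that $d$ is large. The idea of the upper bound is as follows. By Lemma~\ref{lem:point}, the kernel $F(\by,\bz)$ can have size near $2^d$ only when $\by$ lies close to the hyperplane orthogonal to $\bz$. A localized form of Lemma~\ref{lem:L2} prevents the pairs where this happens from clustering. We show that such a set of point--hyperplane incidences has no dense subgraph, and then split $F$ into two triangular parts along a suitable ordering of the points.

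\subsection{An incidence estimate}

We identify $\C^n$ with $\R^{2n}$, write $|U|$ for the Lebesgue measure of $U$, and put $\Omega=[-1,1)^{2n}$. For a power of two $\Delta\le1$, a {\em $\Delta$-cube} is a half-open dyadic cube of side $\Delta$ in $\Omega$. For a measurable set $U$ let
$$
D_U(r):=r^{-2n}\sup_{\bx}\big|\{\by\in U:\|\by-\bx\|\le r\}\big|.
$$
The first lemma combines Esseen's smoothing argument~\cite{E66} with the double large sieve of Bombieri and Iwaniec~\cite{BI86}. It is a continuous relative of Vinh's incidence bound over finite fields~\cite{V11}, in the spirit of the high--low method of Guth et al.~\cite{GSW19}.

\begin{lemma}\label{lem:sieve}
Let $U,V\subset\Omega$ be measurable, let $0<\Delta\le1$, and put $D(r)=\sqrt{D_U(r)D_V(r)}$. Then
$$
\big|\{(\by,\bz)\in U\times V:|\ip{\by}{\bz}|\le5n\Delta\}\big|\lesssim\Delta^2\sqrt{|U||V|}\left(D(1)+\int_\Delta^1r^{n-3}D(r)\dd r\right).
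$$
\end{lemma}
\begin{proof}
Choose a bounded function $\psi$, supported in the unit disc of $\C$, such that $\int\psi(\lambda)e^{\ii\re(\lambda t)}\dd\lambda$ is nonnegative for all $t\in\C$ and at least $1$ for $|t|\le5n$. A multiple of the self-convolution of the indicator of a small disc has these properties. Taking $t=\ip{\by}{\bz}/\Delta$ bounds the left hand side by a constant times
\begin{equation}\label{eq:esseen}
\Delta^2\int_{|\lambda|\le1/\Delta}|\Phi(\lambda)|\dd\lambda,\qquad\text{where}\quad\Phi(\lambda):=\int_U\int_Ve^{\ii\re(\lambda\ip{\by}{\bz})}\dd\bz\dd\by.
\end{equation}
For $|\lambda|\le1$ we use $|\Phi(\lambda)|\le|U||V|\lesssim\sqrt{|U||V|}\,D(1)$. For $T=|\lambda|\ge1$ we claim that
\begin{equation}\label{eq:sieve}
|\Phi(\lambda)|\lesssim T^{-n}\sqrt{|U||V|}\,D(1/T).
\end{equation}
Inserting these bounds in~\eqref{eq:esseen} and substituting $r=1/T$ proves the lemma.

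To prove~\eqref{eq:sieve}, multiply $V$ by a phase so that $\lambda=T$. This changes neither $|V|$ nor $D_V$, and all points of $U$ and $V$ have norm at most $\sqrt{2n}$. Write $\widehat g(\by)=\int g(\bz)e^{\ii\re\ip{\by}{\bz}}\dd\bz$. Let $\eta$ be the uniform probability density on the ball of radius $1/(4nT)$ about the origin, so that $\frac12\le\widehat\eta(T\by)\le1$ for $\|\by\|\le4n$. Define $b(\bz)=1/\widehat\eta(T\bz)$ on $V$ and $b=0$ elsewhere. Then $0\le b\le2\cdot\mathbf1_V$, and Fubini's theorem gives
$$
\Phi(T)=\int(\mathbf1_U*\eta)(\by)\,\widehat b(T\by)\dd\by.
$$
On the support of $\mathbf1_U*\eta$ we have $|\widehat b(T\by)|\le2|\widehat{b*\eta}(T\by)|$. By the Cauchy--Schwarz inequality and Plancherel's theorem in $\R^{2n}$,
$$
|\Phi(T)|\lesssim T^{-n}\|\mathbf1_U*\eta\|_{L^2}\|\mathbf1_V*\eta\|_{L^2}.
$$
Finally $\|\mathbf1_U*\eta\|_{L^2}^2\le|U|\sup(\mathbf1_U*\eta)\lesssim|U|D_U(1/T)$, and likewise for $V$.
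\end{proof}

Lemma~\ref{lem:sieve} is weak when both sets are dense at some scale. If the incidences are weighted by a measure that does not cluster, we can get around this by applying the lemma at a well-chosen coarser scale.

\begin{proposition}\label{prop:incidence}
Let $\delta=2^{-J}$ with an integer $J\ge2$. Let $\nu$ be a measure on $\Omega\times\Omega$, carried by the set where $|\ip{\by}{\bz}|\le\delta$, such that
\begin{equation}\label{eq:frostman}
\nu(P\times Q)\le\Delta^{2n+1}\quad\text{for all $\Delta$-cubes $P,Q$ with }\delta\le\Delta\le1.
\end{equation}
Then $\nu(A\times A)\lesssim J^C\delta^{1-n}|A|$ for every union $A$ of $\delta$-cubes.
\end{proposition}
\begin{proof}
Put $\varepsilon=1/(2n)$. Define $j_0=0$ and $j_{\ell+1}=\min\{J,\lfloor(1+\varepsilon)j_\ell\rfloor+1\}$, stopping when $j_L=J$. Then $L\lesssim\log J$. With $R_\ell=2^{j_\ell}$ and $\Delta_\ell=R_\ell\delta$, we have $\Delta_0=\delta$, $\Delta_L=1$ and
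\begin{equation}\label{eq:scales}
\Delta_{\ell+1}\le2R_\ell^\varepsilon\Delta_\ell.
\end{equation}

For $\by\in A$, the density $|A\cap Q|/|Q|$ of $A$ in the $\Delta_\ell$-cube $Q$ containing $\by$ lies in $[R_\ell^{-2n},1]$. Round it down to the nearest number $\theta_\ell$ of the form $R_\ell^{-\varepsilon s}$ with $s\in\{0,1,\dots,4n^2\}$. The density then lies in $[\theta_\ell,R_\ell^\varepsilon\theta_\ell]$, and $\theta_0=1$. Call $(\theta_\ell)_{\ell=0}^L$ the type of $\by$. There are at most $(4n^2+1)^L\le J^C$ types. It therefore suffices to show
\begin{equation}\label{eq:types}
\nu(A'\times A'')\lesssim\delta^{1-n}|A|,
\end{equation}
where $A'$ and $A''$ consist of the points of two given types $(\theta_\ell)$ and $(\theta'_\ell)$.

Set $t_\ell=R_\ell^{n-3/2}\sqrt{\theta_\ell\theta'_\ell}$, and choose an index $i$ at which $t_i$ is largest. Since $t_0=1$, we have $t_\ell\le t_i\le t_i^2$ for all $\ell$. Let $U$ and $V$ be the unions of the $\Delta_i$-cubes that meet $A'$ and $A''$, respectively. The set $A$ has density at least $\theta_i$ in each cube of $U$. Moreover, if $\ell\ge i$ and a $\Delta_\ell$-cube $Q$ meets $U$, then $Q$ contains a point of $A'$, whence
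$$
\theta_i|U\cap Q|\le|A\cap Q|\le R_\ell^\varepsilon\theta_\ell|Q|.
$$
The $\Delta_\ell$-cubes meeting a ball of radius $r\ge\Delta_\ell$ have total volume $\lesssim r^{2n}$. Consequently
\begin{equation}\label{eq:density}
|U|\le\frac{|A|}{\theta_i},\qquad D_U(r)\lesssim R_\ell^\varepsilon\,\frac{\theta_\ell}{\theta_i}\quad\text{for }\ell\ge i\text{ and }r\ge\Delta_\ell,
\end{equation}
and the same holds for $V$ with $\theta'$ in place of $\theta$.

If $P,Q$ are $\Delta_i$-cubes with $\nu(P\times Q)>0$, then $|\ip{\by}{\bz}|\le\delta+4n\Delta_i\le5n\Delta_i$ on all of $P\times Q$. Also $\nu(P\times Q)\le\Delta_i^{1-2n}|P||Q|$ by~\eqref{eq:frostman}. Thus $\nu(U\times V)$ is at most $\Delta_i^{1-2n}$ times the measure estimated in Lemma~\ref{lem:sieve} with $\Delta=\Delta_i$. Split the integral in that lemma at the points $\Delta_\ell$. By~\eqref{eq:scales} and $n\ge3$, the integral of $r^{n-3}$ over $[\Delta_\ell,\Delta_{\ell+1}]$ is $\lesssim(R_\ell^\varepsilon\Delta_\ell)^{n-2}$. Using~\eqref{eq:density}, and counting $D(1)$ as the term $\ell=L$, we get
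\begin{align*}
\nu(A'\times A'')\le\nu(U\times V)
&\lesssim\Delta_i^{3-2n}\,\frac{|A|}{\theta_i\theta'_i}\sum_{\ell=i}^L\Delta_\ell^{n-2}R_\ell^{\varepsilon(n-1)}\sqrt{\theta_\ell\theta'_\ell}\\
&=\delta^{1-n}|A|\sum_{\ell=i}^LR_\ell^{\varepsilon(n-1)-1/2}\,\frac{t_\ell}{t_i^2}
\ \le\ \delta^{1-n}|A|\sum_{\ell=0}^LR_\ell^{-\varepsilon}.
\end{align*}
The last sum is bounded because $R_\ell\ge2^\ell$. This proves~\eqref{eq:types}.
\end{proof}

\subsection{Constructing the decomposition}

Fix a Hermitian $F$ with $\rho(F)=1$. The following lemma will supply condition~\eqref{eq:frostman}.

\begin{lemma}\label{lem:local}
For orthonormal $\bp,\bq\in\C^n$ and any integer $j\ge0$,
$$
\int_{\SP}\int_{\SP}|F(\by,\bz)|^2\,|\ip{\by}{\bp}|^{2j}|\ip{\bq}{\bz}|^{2j}\dd\by\dd\bz\lesssim4^d\,d^{1/2-n}(j+1)^{3/2-n}.
$$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:L2}, in order $d+j$, to the kernel $F(\by,\bz)\ip{\by}{\bp}^j\ip{\bq}{\bz}^j$. Since $|F(\bx,\bx)|\le1$ on $\SP$, the left hand side is at most
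$$
\frac{(n)_{2d+2j}}{(n)_{d+j}^2}\int_{\SP}|x_1x_2|^{2j}\dd\bx=\frac{(n)_{2d+2j}}{(n)_{d+j}^2}\cdot\frac{j!^2}{(n)_{2j}}.
$$
Now $(n)_k$ is comparable to $k!\,(k+1)^{n-1}$, and $\binom{2k}{k}$ to $4^k(k+1)^{-1/2}$. The two fractions are therefore comparable to $4^{d+j}(d+j)^{1/2-n}$ and $4^{-j}(j+1)^{3/2-n}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Choose $\delta=2^{-J}$ with $2n\log d\le d\delta^2<8n\log d$. Then $2\le J\lesssim\log d$ for large $d$, and
\begin{equation}\label{eq:delta}
d^{-1}\le\delta^2,\qquad e^{-d\delta^2/2}\le d^{-n}\le\delta^{2n}.
\end{equation}
Let $\Sigma=\{\by:\frac12\le\|\by\|<1\}\subset\Omega$, and write $\tilde\by=\by/\|\by\|$.

{\em Step 1: the kernel has no dense block.} Let $\nu_0$ be the measure with density $|F(\tilde\by,\tilde\bz)|^2$ on the part of $\Sigma\times\Sigma$ where $|\ip{\tilde\by}{\tilde\bz}|\le\delta$. Suppose that $P,Q$ are $\Delta$-cubes with $\Delta\ge\delta$ and $\nu_0(P\times Q)>0$. Applying the Gram--Schmidt process to one pair in this part of $P\times Q$, we obtain orthonormal $\bp,\bq$ and a constant $C_0$ with
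$$
\|\tilde\by-\bp\|^2\le C_0\Delta^2\ \text{ on }P\cap\Sigma,\qquad\|\tilde\bz-\bq\|^2\le C_0\Delta^2\ \text{ on }Q\cap\Sigma.
$$
Take $j=\lfloor1/(2C_0\Delta^2)\rfloor$. Since $|\ip{\tilde\by}{\bp}|^2\ge1-\|\tilde\by-\bp\|^2$, we have $|\ip{\tilde\by}{\bp}|^{2j}\ge\frac12$ on $P\cap\Sigma$. A complex line meets $P$ in a set of area $\lesssim\Delta^2$. Hence for every phase-invariant function $g\ge0$ on $\SP$, polar coordinates give
$$
\int_{P\cap\Sigma}g(\tilde\by)\dd\by=C\int_{\SP}g(\bx)\int_{\C}\mathbf1_{P\cap\Sigma}(\lambda\bx)|\lambda|^{2n-2}\dd\lambda\dd\bx\lesssim\Delta^2\int_{\SP}g(\bx)|\ip{\bx}{\bp}|^{2j}\dd\bx.
$$
The same holds for $Q$ and $\bq$. Using this in both variables, and then Lemma~\ref{lem:local} and~\eqref{eq:delta},
$$
\nu_0(P\times Q)\lesssim\Delta^4\cdot4^d\delta^{2n-1}\Delta^{2n-3}.
$$
So $\nu=c\,4^{-d}\delta^{1-2n}\nu_0$ satisfies the assumptions of Proposition~\ref{prop:incidence}. On the rest of $\Sigma\times\Sigma$ we have $|F(\tilde\by,\tilde\bz)|^2\le4^d\delta^{2n}$, by Lemma~\ref{lem:point} and~\eqref{eq:delta}. Altogether, for every union $A$ of $\delta$-cubes,
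\begin{equation}\label{eq:noblock}
\int_{A\cap\Sigma}\int_{A\cap\Sigma}|F(\tilde\by,\tilde\bz)|^2\dd\by\dd\bz\lesssim4^dJ^C\delta^n|A|.
\end{equation}

{\em Step 2: ordering the cubes.} For a $\delta$-cube $Q$ meeting $\Sigma$ define
$$
T_Q=\frac{N}{|\Sigma|}\int_{Q\cap\Sigma}\tilde\by^d(\tilde\by^d)^{\HH}\dd\by\succeq0.
$$
These operators sum to $I$ by~\eqref{eq:schur}, and $\tr T_Q\le\beta:=N\delta^{2n}/|\Sigma|$. The number $e(P,Q):=\tr(T_PFT_QF)$ equals $N^2/|\Sigma|^2$ times the integral of $|F(\tilde\by,\tilde\bz)|^2$ over $(P\cap\Sigma)\times(Q\cap\Sigma)$. By~\eqref{eq:noblock}, there is
$$
\Lambda\lesssim4^dJ^CN\delta^n\lesssim4^dd^{(n-2)/2}(\log d)^C
$$
such that, in any family of $k$ cubes, the sum of $e(P,Q)$ over all ordered pairs is at most $\Lambda\beta k$. Every nonempty family thus contains a cube $Q$ for which the sum of $e(P,Q)$ over the members $P$ is at most $\Lambda\beta$. Remove such cubes one at a time from the family of all cubes, and number them $Q_1,Q_2,\dots$ in the reverse order of removal. Then
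\begin{equation}\label{eq:order}
\sum_{i\le k}e(Q_i,Q_k)\le\Lambda\beta,\quad\forall\,k.
\end{equation}
This is the degeneracy ordering of a weighted graph; see~\cite{BHT25} for its relation to factorization norms of Boolean matrices.

{\em Step 3: the triangular splitting.} Write $T_k=T_{Q_k}$ and put
$$
E_k=\sum_{i<k}T_i+\tfrac12T_k,\qquad X=\sum_kE_kFT_k.
$$
Then $X+X^{\HH}=\sum_{i,k}T_iFT_k=F$. As $0\preceq E_k\preceq I$, we have $E_k^2\preceq\sum_{i\le k}T_i$, and~\eqref{eq:order} gives
$$
\|E_kFT_k^{1/2}\|_2^2=\tr(E_k^2FT_kF)\le\Lambda\beta.
$$
Fix $\bx\in\SP$ and let $\omega_k=\sup_{\by\in Q_k\cap\Sigma}|\ip{\tilde\by}{\bx}|^d$. Then $\|T_k^{1/2}\bx^d\|\le\sqrt\beta\,\omega_k$, and so $\|X\bx^d\|\le\sqrt\Lambda\,\beta\sum_k\omega_k$. The number of cubes within distance $\delta$ of the line $\C\bx$ is $\lesssim\delta^{-2}$. There are $\lesssim\delta^{-2n}$ other cubes, and each has $\omega_k\le(1-\delta^2)^{d/2}\le\delta^{2n}$. Therefore
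$$
\|X\bx^d\|\lesssim\sqrt\Lambda\,N\delta^{2n-2}\lesssim\sqrt\Lambda\,(\log d)^{n-1}.
$$
Lemma~\ref{lem:dual}(ii) now gives $\gamma(F)\lesssim2^dd^{(n-2)/4}(\log d)^C$.
\end{proof}

\subsection{A lower bound from real vectors}

The example in Theorem~\ref{thm:uniform} uses two complex subspaces of half the dimension, and so it wastes a coordinate when $n$ is odd. We use the real subspace $\R^n\subset\C^n$ instead. Let $(\bu,\bv)$ be a uniformly random orthonormal pair in $\R^n$.

\begin{lemma}\label{lem:variance}
Let $\bx\in\SP$ and $\tau=|\bx^{\T}\bx|$. For every integer $k\ge1$,
$$
\tau(1-\tau^2)^n\,\ex\big(|\bu^{\T}\bx|^{2k}|\bv^{\T}\bx|^{2k}\big)\lesssim4^{-k}k^{3/2-n}.
$$
\end{lemma}
\begin{proof}
We may assume $0<\tau<1$. After a change of phase, $\bx=a\bp+\ii b\bq$ with real orthonormal $\bp,\bq$ and $a>b>0$. Then $\tau=a^2-b^2$ and $1-\tau^2=4a^2b^2$. Let $\Pi$ be the orthogonal projection onto the plane spanned by $\bu$ and $\bv$. Put $\Pi'=I-\Pi$, $\bw=\Pi\bx$ and
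$$
\epsilon=\|\Pi'\bx\|^2=a^2\|\Pi'\bp\|^2+b^2\|\Pi'\bq\|^2.
$$
Given the plane, $|\bu^{\T}\bx|^2$ and $|\bv^{\T}\bx|^2$ equal $\frac12(1-\epsilon\pm|\bw^{\T}\bw|\cos\phi)$ with a uniform angle $\phi$. From $\tau\le|\bw^{\T}\bw|+\epsilon$ we get $|\bw^{\T}\bw|^2\ge\tau^2/2-\epsilon^2$. Hence
$$
4|\bu^{\T}\bx|^2|\bv^{\T}\bx|^2\le(1-\epsilon)^2-\tfrac12|\bw^{\T}\bw|^2\cos^2\phi\le1-\frac\epsilon2-\frac{\tau^2}4\cos^2\phi.
$$
Raising this to the power $k$ and averaging over $\phi$ gives
\begin{equation}\label{eq:angle}
\ex\big(|\bu^{\T}\bx|^{2k}|\bv^{\T}\bx|^{2k}\big)\lesssim\frac{4^{-k}}{\tau\sqrt k}\,\ex e^{-k\epsilon/2}.
\end{equation}

To estimate the last expectation we may fix the plane and let $(\bp,\bq)$ be uniformly random. We use the following elementary fact. If $Z$ is the norm of a rank $r$ orthogonal projection of a uniform unit vector of $\R^m$, with $1\le r<m\le n$, then $\ex e^{-\lambda Z^2}\lesssim\lambda^{-r/2}$ for all $\lambda>0$.

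The event $\|\Pi'\bp\|>\frac12$ contributes at most $e^{-k/16}$, because $a^2\ge\frac12$. Otherwise, condition on $\bp$, put $\bp_0=\Pi\bp/\|\Pi\bp\|$, and complete it to an orthonormal basis $\bp_0,\bq_0$ of the plane. Then $\bq_0\perp\bp$. A unit vector orthogonal to both $\bp$ and $\bq_0$ has a component of size at most $\|\Pi'\bp\|\le\frac12$ along $\bp_0$. It follows that
$$
\|\Pi'\bq\|^2\ge\tfrac34\big(1-(\bq^{\T}\bq_0)^2\big).
$$
The vector $\bq$ is uniform on the unit sphere of $\bp^\perp$. Applying the fact with $r=n-2$, first to $\bq$ and then to $\bp$, we find
$$
\ex e^{-k\epsilon/2}\lesssim(kb^2)^{-(n-2)/2}k^{-(n-2)/2}+e^{-k/16}\lesssim(kb)^{2-n}.
$$
Since $(1-\tau^2)^n\le(2b)^{2n}$, the lemma follows from~\eqref{eq:angle}.
\end{proof}

The expectation in Lemma~\ref{lem:variance} is exceptionally large near $\tau=0$ and $\tau=1$. We suppress both sets by a multiplier whose diagonal vanishes there, but whose kernel equals one at real orthonormal pairs.

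\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $k=d-2n-2$ and
$$
\chi(\by,\bz)=\ov{\by^{\T}\by}\;\bz^{\T}\bz\,\Big(\ov{\by^{\T}\by}\;\bz^{\T}\bz-\ip{\by}{\bz}^2\Big)^n.
$$
Let $X_{\bu,\bv}$ be the operator on $\V$ with kernel $\chi(\by,\bz)(\bu^{\T}\ov{\by})^k(\bv^{\T}\bz)^k$. Let $X$ be the Gaussian operator with $\ex|\varphi(X)|^2=\ex|\varphi(X_{\bu,\bv})|^2$ for every complex linear functional $\varphi$. Then every sesquilinear expression has the same expectation for $X$ as for $X_{\bu,\bv}$. On $\SP$ we have $|\chi(\bx,\bx)|=\tau^2(1-\tau^2)^n$. By Lemma~\ref{lem:variance}, we may apply Lemma~\ref{lem:gauss} with
$$
s\lesssim2^{-d}d^{-(2n-3)/4}.
$$

Let $\mu$ be uniform on the unit sphere of $\R^n$, and view $Y=X_\mu$ as an integral operator. For real unit vectors, $\chi(\by,\bz)=(1-(\by^{\T}\bz)^2)^n\in[0,1]$. The moment $m_j=\int|y_1|^j\dd\mu(\by)$ is comparable to $j^{-(n-1)/2}$. As $k\to\infty$, the probability measure with density $y_1^{2k}z_2^{2k}/m_{2k}^2$ concentrates at the points $(\pm\be_1,\pm\be_2)$, where $\chi=1$. Thus for large $d$,
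$$
\ex\|Y\|_2^2=\iint\chi(\by,\bz)^2\,y_1^{2k}z_2^{2k}\dd\mu(\by)\dd\mu(\bz)\ge\tfrac12m_{2k}^2.
$$
The kernels of $\ex YY^{\HH}$ and $\ex Y^{\HH}Y$ are bounded in modulus by $m_{2k}\Theta(\by,\bz)$, where
$$
\Theta(\by,\bz)=\int|\bu^{\T}\by|^k|\bu^{\T}\bz|^k\dd\mu(\bu).
$$
We have $\Theta\le m_{2k}$ and $\iint\Theta\dd\mu\dd\mu=m_k^2$. So both operators have squared Frobenius norm at most $m_{2k}^3m_k^2$. The last fraction in~\eqref{eq:gauss} is therefore $\gtrsim m_{2k}^{3/2}/m_k\gtrsim d^{-(n-1)/4}$, and
$$
\kappa(n,d)\gtrsim2^dd^{(2n-3)/4-(n-1)/4}(\log d)^{-1/2}=2^dd^{(n-2)/4}(\log d)^{-1/2}.
$$
This completes the proof of Theorem~\ref{thm:fixed}.
\end{proof}

\section{Applications}\label{sec:application}

Two other extremal quantities are determined by $\kappa(n,d)$ up to an additive constant. All the estimates of Sections~\ref{sec:uniform} and~\ref{sec:fixed} carry over to them.

\subsection{How far a positive form can be from SOS}

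The extension of Banach's theorem in~\cite[Section~5]{JLZ16} assumes that the form is SOS. One may ask how large an SOS form must be added to a given form to meet this assumption. Positivity of the given form turns out to be of almost no help.

\begin{proposition}\label{prop:sos}
If $|f|\le1$ on $\SP$, then there is an SOS form $g$ such that $f+g$ is SOS and $\max_{\SP}g\le(\kappa(n,d)+1)/2$. On the other hand, there is a form $f$ with $1\le f\le3$ on $\SP$ for which every such $g$ has $\max_{\SP}g\ge(\kappa(n,d)-5)/2$.
\end{proposition}
\begin{proof}
The conditions $G\succeq0$ and $F+G\succeq0$ say exactly that $F+2G$ is a majorant of $F$. The infimum over majorants in Lemma~\ref{lem:dual} is attained, since they form a closed set and $\rho$ is a norm. Hence the least value of $2\rho(G)$ differs from $\gamma(F)$ by at most $\rho(F)$. This gives the first claim. For the second, choose $F_0$ with $\rho(F_0)=1$ and $\gamma(F_0)=\kappa(n,d)$. Then $F=F_0+2I$ has $\gamma(F)\ge\kappa(n,d)-2$ and $\rho(F)\le3$.
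\end{proof}

\subsection{Two robustness measures for bosonic states}

A state of $d$ bosons in $n$ modes is an operator $W\succeq0$ on $\V$ with trace one. The separable states are the operators $S_\mu$; let $\mathcal K$ be the cone that they generate. With noise restricted to bosonic states, the standard robustness~\cite{VT99} and the generalized robustness~\cite{HN03} of $W$ are, in the normalization of~\cite{RLFT21},
$$
R_{\rm s}(W)=\min\{\tr S:S\in\mathcal K,\ S-W\in\mathcal K\},\qquad R_{\rm g}(W)=\min\{\tr S:S\in\mathcal K,\ S-W\succeq0\}.
$$
Obviously $1\le R_{\rm g}\le R_{\rm s}$. Regula et al.~\cite{RLFT21} showed that in infinite-dimensional theories of entanglement and optical nonclassicality, the standard robustness can be infinite while the generalized one is finite. For finitely many particles and modes, the largest gap is given by the decomposition constant.

\begin{proposition}\label{prop:robust}
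For states $W$ of $d$ bosons in $n$ modes,
$$
\frac{\kappa(n,d)}4\le\sup_W\frac{R_{\rm s}(W)}{R_{\rm g}(W)}\le\frac{\kappa(n,d)+3}4.
$$
\end{proposition}
\begin{proof}
Write $\kappa=\kappa(n,d)$. The unit ball of the norm dual to $\rho$ is the convex hull of the operators $\pm\bx^d(\bx^d)^{\HH}$ with $\bx\in\SP$. Therefore
$$
2R_{\rm s}(W)-1=\min\{\tr(S+S'):W=S-S',\ S,S'\in\mathcal K\}=\max_{F=F^{\HH},\,\rho(F)\le1}\tr(FW).
$$
The operators $Z$ with $0\preceq Z\preceq S$ are those of the form $S^{1/2}ES^{1/2}$ with $0\preceq E\preceq I$, so
\begin{equation}\label{eq:interval}
\max_{0\preceq Z\preceq S}\tr(FZ)=\tfrac12\big(\|S^{1/2}FS^{1/2}\|_1+\tr(FS)\big).
\end{equation}
Take $S$ optimal for $R_{\rm g}(W)$. Lemma~\ref{lem:dual} and~\eqref{eq:interval} give $2R_{\rm s}(W)-1\le\frac12(\kappa+1)R_{\rm g}(W)$, and the upper bound follows from $R_{\rm g}(W)\ge1$.

For the lower bound choose $F$ and $\mu$ with $\rho(F)=1$ and $\|F_\mu\|_1=\kappa$. Replacing $F$ by $-F$ if necessary, we have $\tr(FS_\mu)\ge0$. By~\eqref{eq:interval} there is $Z$ with $0\preceq Z\preceq S_\mu$ and $\tr(FZ)\ge\kappa/2$. The state $W=Z/\tr Z$ satisfies $R_{\rm g}(W)\le1/\tr Z$ and $2R_{\rm s}(W)\ge\kappa/(2\tr Z)$.
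\end{proof}

For example, the largest ratio has order $2^d$ for $d$ symmetric qubits, order $\sqrt n$ for two bosons in $n$ modes, and order $2^dd^{1/4}$, up to logarithms, for $d$ symmetric qutrits.

\section{Conclusion}\label{sec:conclusion}

We have measured the cancellation that is unavoidable when a real-valued symmetric conjugate form is written as a difference of two SOS forms. The answer is governed by half the number of variables, and the eigenvalue decomposition can miss it by an exponential factor. Table~\ref{table} lists the worst-case costs.

\begin{table}[h]
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l l l l l|}
\hline
Range & Optimal & Eigenvalue decomp. & Up to a factor & Results\\ \hline
all $n,d$ & $2^d\binom{d+n/2-1}{d}^{1/2}$ & $2^d\binom{d+n-2}{d}^{1/2}$ & $(n+d)^{O(1)}$ & Thm.~\ref{thm:uniform}, Prop.~\ref{prop:eigen}\\
$n\ge3$ fixed & $2^dd^{(n-2)/4}$ & $2^dd^{(n-2)/2}$ & $(\log d)^{O(1)}$ & Thm.~\ref{thm:fixed}, Prop.~\ref{prop:eigen}\\
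$n=2$ & $2^d$ & $2^d$ & $2$ & Cor.~\ref{cor:boundary}\\
$d$ fixed & $n^{(d-1)/2}$ & $n^{(d-1)/2}$ & $O(1)$ & Cor.~\ref{cor:boundary}\\ \hline
\end{tabular}
\end{center}
\caption{Worst-case weight of a decomposition of a form with $|f|\le1$ on the sphere}
\label{table}
\end{table}

Some gaps remain. We do not know whether the logarithms in Theorem~\ref{thm:fixed} can be removed, and we have not identified the polynomial factor in Theorem~\ref{thm:uniform} when $n$ and $d$ grow together. It would also be useful to know how closely the optimal weight of a given tensor can be approached in polynomial time.

\end{document}
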